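\documentclass[aps,prl,reprint,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb E}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\lettersection}[1]{\par\addvspace{0.35\baselineskip}\noindent\textbf{\textit{#1.---}}\ignorespaces}
\newtheorem{smlemma}{Lemma}[section]
\newtheorem{smtheorem}[smlemma]{Theorem}
\newenvironment{smproof}{\par\noindent\textit{Proof.}\ \ignorespaces}{\unskip\nobreak\hfill\(\square\)\par\medskip}

\begin{document}

\title{A Sharp Memory Horizon for Recursive Kernels in Quantum Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum reservoir of dimension $D$ has room for only $D^2-1$ features, whereas the recursive kernel that describes its Haar limit has infinitely many. We ask how many of these features one finite device reproduces, and prove that it reproduces as many as fit, up to logarithmic factors. For a generic local writer followed by a single reused Haar unitary, the responses to all $3^L-1$ features of a length-$L$ history are asymptotically orthonormal, in operator norm, up to $L=2\log_3D-O(\log\log D)$. One step beyond $2\log_3D$ they are linearly dependent. The worst-case sample-budget ratio between kernel and device tends to one below this horizon and grows as $3^L/D^2$ above it, up to powers of $L\log D$. For independent inputs and arbitrarily long histories, the first $D^2/\operatorname{polylog}D$ kernel eigenvalues agree with vanishing relative error. Ridge regression with the two kernels gives asymptotically the same predictions, for all labels, with up to $D^2/\operatorname{polylog}D$ examples.
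\end{abstract}
\maketitle

\lettersection{Introduction}In quantum reservoir computing (QRC), a fixed quantum system is driven by a time series and a linear readout is fitted to its observables~\cite{Fujii}. What can be learned is then decided by a kernel on input histories~\cite{Gross}. Wang recently showed that, when each input is followed by the same Haar-random unitary, this kernel converges to a classical scalar recursion~\cite{Wang}. At fixed history length $L$, each kernel entry has error $O(D^{-1})$. Classical random reservoirs have analogous recurrent limits~\cite{Dong}.

Learning, however, depends on small eigenvalues of the kernel, which are sensitive to small errors in its entries. Reference~\cite{Wang} measures this sensitivity by a worst-case ratio $\Gamma_D$ of sample budgets and finds numerically, at $L=8$, that it drops from about $200$ at $D=8$ to about $3$ at $D=128$. No law for $\Gamma_D$ is given. The recursive kernel has about $3^L$ features and the device has at most $D^2-1$, so the two must separate at some history length. Where does this happen? Errors of size $D^{-1}$ in the overlaps of features, even if uniform in $L$, guarantee agreement for only $o(D)$ features. Nor is it evident that more should hold, since all features are generated by one matrix with $D^2$ real parameters.

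Related results address other aspects of this question. The dimension spanned by the temporal responses of a reservoir, and its visibility to measurement, are studied in Ref.~\cite{Kim}. Words of length $2\lceil\log_gD\rceil$ in $g$ generic matrices span the full matrix algebra~\cite{Klep,Jia}, but this algebraic statement gives no bound on conditioning. Joint fluctuations of traces are known for fixed words in Haar unitaries~\cite{MSS} and for growing collections of short group words~\cite{Davis}. Spectral approximations of kernels are available for random features and tensor sketches~\cite{Avron,Ahle,Cazeaux}, which draw independent randomness for each feature or each layer. A reservoir does neither.

Here we show that the device follows its recursive kernel until its operator space is full, up to logarithmic factors. This locates a sharp memory horizon and determines the growth of $\Gamma_D$ on both sides of it. We then remove the restriction on history length and compare eigenvalues and predictions. All proofs are in the Supplemental Material.

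\lettersection{Model and response Gram matrix}We use the model of Ref.~\cite{Wang}. An input $u\in[0,1]$ is encoded in the qubit state $\sqrt{1-u}|0\rangle+\sqrt u|1\rangle$. A local writer $W=w\otimes I_{D/d}$, with $w\in U(2d)$ fixed, couples this qubit to the reservoir. The qubit is discarded, and a Haar router $V\in U(D)$, drawn once, is applied. In terms of the $D\times D$ blocks $W_{\mu\nu}$, the writer acts by
\begin{align}
 \Psi_u(X)&=\sum_{\mu=0,1}K_\mu(u)XK_\mu(u)^\dagger,\nonumber\\
 K_\mu(u)&=\sqrt{1-u}\,W_{\mu0}+\sqrt u\,W_{\mu1}.
\end{align}
Put $J_u=\Psi_u(I)-I$. The memory $M_t=D\rho_t-I$ starts from $M_0=0$ and obeys
\begin{equation}
 M_t=V[J_{u_t}+\Psi_{u_t}(M_{t-1})]V^\dagger.
 \label{eq:update}
\end{equation}
Write $\tau=\Tr/D$ and $\|X\|_2^2=\tau(X^\dagger X)$. The exact kernel of two histories is $k=\tau(MM')$. The recursive kernel is $\kappa_t=b(u_t,v_t)+a(u_t,v_t)\kappa_{t-1}$, $\kappa_0=0$, where
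\begin{equation}
 b(u,v)=\tau(J_uJ_v),\quad
 a(u,v)=\sum_{\mu,\nu}|\tau[K_\mu(u)^\dagger K_\nu(v)]|^2.
\end{equation}
It satisfies $\kappa(\bm u,\bm u)\le2$~\cite{Wang}. We assume $b\not\equiv0$.

Both kernels come from the same features. Choose a $\tau$-orthonormal basis $O_\alpha$ for the span of the four blocks, and write $\Psi_u(X)=\sum\psi(u)_{\alpha\alpha'}O_\alpha XO_{\alpha'}^\dagger$. The Hermitian matrices $\psi(u)$ satisfy $\Tr[\psi(u)\psi(v)]=a(u,v)$. Let $\mathcal A$ and $\mathcal B$ be the real spans of the $\psi(u)$ and of the $J_u$, with these inner products. Their dimensions are $r\in\{2,3\}$ and $r_b\in\{1,2\}$. The feature space is
\begin{equation}
 \mathcal F_L=\bigoplus_{\ell=1}^L\mathcal A^{\otimes(\ell-1)}\otimes\mathcal B,
 \quad p_L=\dim\mathcal F_L=r_b\frac{r^L-1}{r-1}.
\end{equation}
Generic writers have $r=3$ and $p_L=3^L-1$. A history of length $t$ has the feature vector $\Phi(\bm u)$ whose component of \emph{order} $\ell\le t$ is $\psi(u_t)\otimes\cdots\otimes\psi(u_{t-\ell+2})\otimes J_{u_{t-\ell+1}}$.

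Iterating Eq.~\eqref{eq:update} gives $M_L=T\Phi(\bm u)$, where the linear map $T$ sends each feature to the operator response it leaves in the reservoir [Eq.~\eqref{s:word}]. This is the transfer map of Ref.~\cite{Wang}. With the Gram matrix $G=T\tp T$,
\begin{equation}
 \kappa=\langle\Phi(\bm u),\Phi(\bm v)\rangle,\qquad
 k=\langle\Phi(\bm u),G\,\Phi(\bm v)\rangle.
\end{equation}
All finite-dimensional effects are contained in $G-I$.

\lettersection{The memory horizon}Throughout, $A>0$ is arbitrary and fixed, $D$ is sufficiently large, and $C$ denotes constants depending only on $w$ and $A$. Our main result is that, for every $L\le D^{1/60}$ and with probability at least $1-D^{-A}$,
\begin{equation}
 \boxed{\|G-I\|\le\eta+\eta^2,\quad
 \eta=C(L\log D)^{52}\,\frac{\sqrt{p_L}}{D}.}
 \label{eq:main}
\end{equation}
The norm is the operator norm. Summing entrywise errors would give $p_L/D$ in place of $\sqrt{p_L}/D$. The square root doubles the accessible history length and brings it to the limit set by dimension,
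\begin{equation}
 L_*=2\log_rD .
\end{equation}
If $L\le L_*-210\log_r\log D$, then $\|G-I\|\to0$. The kernel matrices of all finite sets of length-$L$ histories then satisfy $[1-o(1)]\mathbf K_\kappa\preceq\mathbf K_k\preceq[1+o(1)]\mathbf K_\kappa$. If $L\ge L_*+1$, then $p_L\ge D^2$ and $G$ is singular for every router. For a generic writer, the horizon advances by $2/\log_23\approx1.26$ steps per retained qubit.

This transition controls the sample-budget ratio. Take independent uniform inputs, and center both kernels and normalize them to unit mean diagonal. Let $s_H(f)$ and $s_D(f)$ be the least squared readout weights representing a target $f$ with the recursive kernel and with the device. Then $\Gamma_D=\max_fs_H(f)/s_D(f)$, over targets readable by the device~\cite{Wang}. For $L\le D^{1/60}$, with probability tending to one,
\begin{equation}
 [1-o(1)]\max\Big\{1,\frac{p_L}{D^2}\Big\}\le\Gamma_D\le[1+o(1)](1+\eta)^2 .
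 \label{eq:gamma}
\end{equation}
In particular, for $L=\lfloor\theta\log_rD\rfloor$ with fixed $\theta>0$,
\begin{equation}
 \frac{\log\Gamma_D}{\log D}\longrightarrow\max\{0,\theta-2\}
\end{equation}
in probability, and $\Gamma_D\to1$ if $\theta<2$.

Three remarks explain the meaning and origin of these bounds.

\noindent\textit{Equality of the two models.} Every readout of the device is a readout of the recursive kernel~\cite{Wang}. Below the horizon the converse holds as well, and $s_H(f)/s_D(f)\to1$ uniformly over all targets, including targets chosen after inspecting $V$.

\noindent\textit{Size versus history length.} Large values of $\Gamma_D$ are not confined to small reservoirs. They reappear in arbitrarily large ones once the history is logarithmically long. For a heuristic comparison, independent isotropic responses would give the Marchenko--Pastur edge $(1+\sqrt{p_L}/D)^2$. At $L=8$ this is $124$ for $D=8$ and $2.7$ for $D=128$, of the same size as the values measured in Ref.~\cite{Wang}.

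\noindent\textit{Reuse of the router.} In a Haar average, a factor $V$ in one response can pair with a factor $V^\dagger$ in the same response. Such pairs take partial traces of the feature tensor, and can amplify a superposition of features exponentially in $L$. Pairs from the same time step cancel exactly, because the dynamics preserves the trace. Pairs from different steps exist only because $V$ is reused. They enclose unequal numbers of $V$ and $V^\dagger$, and we show that this costs an extra factor $D^{-2}$. What remains is a Wick-ordered map that nearly preserves norms on any prescribed subspace of dimension almost $D^2$.

\lettersection{Spectral equivalence for long histories}Practical input streams are much longer than $L_*$. The relevant comparison then includes a ridge penalty $\lambda$, which suppresses weak features. Assume that the writer forgets,
\begin{equation}
 a_*=\max_ua(u,u)<1 .
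\end{equation}
Let $\mu$ be any distribution of finite histories, chosen independently of $V$, with no restriction on their lengths. It may be the empirical distribution of a data set. Let $\mathsf K_k,\mathsf K_\kappa$ be the kernel operators on $L^2(\mu)$. Following Ref.~\cite{Avron}, define $\varepsilon(\lambda)$ as the least $\varepsilon$ such that
\begin{equation}
 (1-\varepsilon)(\mathsf K_\kappa+\lambda)\preceq\mathsf K_k+\lambda
 \preceq(1+\varepsilon)(\mathsf K_\kappa+\lambda).
 \label{eq:equiv}
\end{equation}
For each $\lambda\in[D^{-A},2]$, with probability at least $1-D^{-A}$,
\begin{equation}
 \boxed{\varepsilon(\lambda)\le\zeta+\zeta^2,\quad
 \zeta=C(\log D)^{53}\,\frac{\sqrt{\nu_\lambda}}{D}.}
 \label{eq:ridge}
\end{equation}
One can always take $\nu_\lambda=1/\lambda$. If the histories have a common length and independent, identically distributed (iid) inputs, one can instead take $\nu_\lambda=1+\mathcal N(\lambda)$, where $\mathcal N(\lambda)$ counts the eigenvalues of $\mathsf K_\kappa$ exceeding $\lambda$.

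The latter bound has the optimal range up to logarithms, since $\mathcal N(\lambda)\ge D^2$ forces $\varepsilon(\lambda)>1/2$. It also identifies individual eigenvalues. For iid uniform inputs and any history length at least $L_*+2$, the decreasingly ordered eigenvalues satisfy
\begin{equation}
 \max_{i\le D^2/(\log D)^{107}}
 \left|\frac{\sigma_i(\mathsf K_k)}{\sigma_i(\mathsf K_\kappa)}-1\right|\longrightarrow0
 \label{eq:eig}
\end{equation}
in probability, whereas $\sigma_i(\mathsf K_k)=0$ for all $i\ge D^2$.

\lettersection{Predictions and learning costs}Draw $n$ training histories independently from any law $P$. Let $\hat f_k,\hat f_\kappa$ be the ridge predictors, with coefficients $(\mathbf K+n\lambda)^{-1}\bm y$. Fix $\delta\in(0,1/2)$, and suppose that $n\le D^2/(\log D)^{107}$ and $(18/n)\log(n/\delta)\le\lambda\le2$. With probability at least $1-\delta-D^{-A}$,
\begin{equation}
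 \|\hat f_k-\hat f_\kappa\|_{L^2(P)}\le
 C(\log D)^{53}\frac{\sqrt n}{D}\Big(\frac1n\sum_iy_i^2\Big)^{1/2}
 \label{eq:pred}
\end{equation}
simultaneously for all label vectors $\bm y$. The labels may be noisy and may depend on $V$. Even the target that attains a large $\Gamma_D$ is therefore predicted almost identically by the two models in this range.

This range reaches the point where simulation becomes cheap. For histories of length $t$, the recursion builds the training kernel in $O(tn^2)$ operations. If $n$ exceeds $D^2/(\log D)^{107}$, exact simulation builds it in $O(tnD^3+n^2D^2)=\widetilde O(tn^{5/2}+n^3)$ operations, where $\widetilde O$ hides powers of $\log n$. For the penalties above and every $D$, one of the two methods thus fits the reservoir's predictor at cost $\widetilde O(tn^{5/2}+n^3)$, with an error that vanishes relative to the labels as $n\to\infty$. This gives an asymptotic counterpart to the cost crossover observed in Ref.~\cite{Wang}.

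\lettersection{Discussion}One reused unitary is enough to embed nearly $D^2$ temporal features almost isometrically, and the recursive kernel describes all of them. The exponents of the logarithms have not been optimized, so our bounds are asymptotic and give no numerical guarantee at $D\le128$. They also concern ideal readout without shot noise. We have not determined the spectrum of $G$ inside the window of $O(\log\log D)$ steps around $L_*$. Finding its limiting law there would turn Eq.~\eqref{eq:gamma} into an exact prediction for the sample-budget ratio.

\begin{thebibliography}{99}
\bibitem{Fujii} K. Fujii and K. Nakajima, Phys. Rev. Applied \textbf{8}, 024030 (2017).
\bibitem{Gross} M. Gross and H.-M. Rieser, Kernel-based optimization of measurement operators for quantum reservoir computers, arXiv:2602.14677.
\bibitem{Wang} C. Wang, Emergent recursive kernels in quantum reservoir computing, arXiv:2610.34430.
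\bibitem{Dong} J. Dong, R. Ohana, M. Rafayelyan, and F. Krzakala, Reservoir computing meets recurrent kernels and structured transforms, arXiv:2006.07310.
\bibitem{Kim} M. J. Kim, J. Bang, and T. Kim, The power of quantum reservoir computing, arXiv:2611.38598.
\bibitem{Klep} I. Klep and \v S. \v Spenko, J. Combin. Theory Ser. A \textbf{143}, 56 (2016).
\bibitem{Jia} Y. Jia and \'A. Capel, A generic quantum Wielandt's inequality, arXiv:2301.08241.
\bibitem{MSS} J. A. Mingo, P. \'Sniady, and R. Speicher, Adv. Math. \textbf{209}, 212 (2007).
\bibitem{Davis} E. Davis, Finite-order independence: stability, lifting, and strong convergence, arXiv:2611.41877, Sec.~12.
\bibitem{Avron} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, Random Fourier features for kernel ridge regression, in \emph{Proc. ICML} (2017).
\bibitem{Ahle} T. D. Ahle \emph{et al.}, Oblivious sketching of high-degree polynomial kernels, arXiv:1909.01410.
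\bibitem{Cazeaux} P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano, Linear-scaling tensor train sketching, arXiv:2603.11009.
\bibitem{CS} B. Collins and P. \'Sniady, Commun. Math. Phys. \textbf{264}, 773 (2006).
\bibitem{MN} S. Matsumoto and J. Novak, Int. Math. Res. Not. \textbf{2013}, 362 (2013).
\bibitem{BC} C. Bordenave and B. Collins, Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations, arXiv:2012.08759.
\bibitem{FS} O. N. Feldheim and S. Sodin, Geom. Funct. Anal. \textbf{20}, 88 (2010).
\bibitem{MS} J. A. Mingo and R. Speicher, J. Funct. Anal. \textbf{262}, 2272 (2012).
\bibitem{Rudi} A. Rudi, R. Camoriano, and L. Rosasco, Less is more: Nystr\"om computational regularization, arXiv:1507.04717; see also N. Sterge, B. Sriperumbudur, L. Rosasco, and A. Rudi, arXiv:1907.05226, Lemma~6.1.
\end{thebibliography}

\clearpage
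\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}
{\large\bfseries Supplemental Material}\\[5pt]
{\bfseries A Sharp Memory Horizon for Recursive Kernels in Quantum Reservoir Computing}
\end{center}

Section~\ref{s:diagrams} bounds Haar averages of responses with polynomial dependence on the history length. Section~\ref{s:wick} turns these bounds into one weighted operator-norm estimate. Sections~\ref{s:horizon} and~\ref{s:long} deduce the results of the Letter from it.

We write $\|\cdot\|$ for Euclidean norms of feature tensors and for operator norms, and $\|Z\|_{(q)}=(\E_V|Z|^q)^{1/q}$ for a scalar random variable. A feature is \emph{elementary} if it is a single tensor product $\psi_{\ell-1}\otimes\cdots\otimes\psi_1\otimes J$ with $\psi_i\in\mathcal A$ and $J\in\mathcal B$.

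\section{Haar diagrams for reservoir responses}
\label{s:diagrams}

\subsection{Response words}

Put $z=2u-1$ and $h=2\sqrt{u(1-u)}$. Since
$\psi(u)_{\alpha\alpha'}=\sum_\mu\tau(O_\alpha^\dagger K_\mu)\overline{\tau(O_{\alpha'}^\dagger K_\mu)}$,
the matrix $\psi(u)$ is linear in $(1,h,z)$. Unitarity of $W$ makes $J_u$ linear in $(h,z)$. Hence $r\le3$, $r_b\le2$, and $p_L\le3^L$. If $r=1$, trace preservation would make $\Psi_u$, and thus $J_u$, independent of $u$. This would force $J_u=0$, so $r\ge2$.

Let $Q_i$ be an orthonormal basis of $\mathcal B$. A feature $x$ of order $\ell$ has coordinates $x_{\bm\alpha\bm\alpha'i}$ of Euclidean norm $\|x\|$, and its response is the \emph{word}
\begin{equation}
 Tx=\sum x_{\bm\alpha\bm\alpha'i}\;
 V_\ell O_{\alpha_{\ell-1}}V_{\ell-1}\cdots O_{\alpha_1}V_1\,Q_i\,
 V_1^\dagger O_{\alpha'_1}^\dagger\cdots V_{\ell-1}^\dagger O_{\alpha'_{\ell-1}}^\dagger V_\ell^\dagger .
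 \label{s:word}
\end{equation}
Every $V_t$ equals $V$; the subscript only labels an occurrence. Sections~\ref{s:diagrams} and~\ref{s:wick} use just two properties of the writer.
\begin{itemize}
\item[(P1)] The families $(O_\alpha)$ and $(Q_i)$ are each orthonormal, have at most four members, and have operator norms at most $\beta$.
\item[(P2)] The $Q_i$ are Hermitian and traceless. Each $\psi\in\mathcal A$ is Hermitian, and the map $X\mapsto\sum\psi_{\alpha\alpha'}O_\alpha XO_{\alpha'}^\dagger$ preserves tracelessness.
\end{itemize}
For a local writer, (P1) holds with $\beta=\sqrt d\ge\sqrt2$. Property (P2) holds because $\mathcal A$ is spanned by channels.

\subsection{The diagram expansion}

Consider a product of $q$ \emph{initial traces},
\begin{equation}
 \prod_{i=1}^q\tau(Tx_i\,Ty_i),
 \label{s:product}
\end{equation}
where each feature has a definite order at most $L$. There are $N_V$ positions holding $V$ and equally many holding $V^\dagger$, with $2N_V\le4qL$. Let $s^+$ be the position following $s$ cyclically in its trace. \emph{Slot} $s$ is the fixed matrix between $s$ and $s^+$. It is a Kraus factor $O_\alpha$ or $O_\alpha^\dagger$, a source $Q_i$, or one of the $2q$ identities separating words.

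The Weingarten formula~\cite{CS} sums over a matching of row indices and a matching of column indices. Its weight depends on their relative permutation $\pi$ of the $V$ positions. Order these positions. For $D\ge N_V$,
\begin{equation}
 \operatorname{Wg}_D(\pi)=\sum_{m\ge0}(-1)^mD^{-N_V-m}\,
 \#\{\text{monotone }(t_1,\ldots,t_m):t_1\cdots t_m=\pi\},
 \label{s:wg}
\end{equation}
where a list of transpositions is monotone if their larger entries are nondecreasing (Ref.~\cite{MN}; see also Theorem~5 of Ref.~\cite{BC}). We always have $N_V^2\le D$ below, so the sum over lists converges absolutely.

A \emph{diagram} $\Delta$ consists of an involution $\iota$ that pairs $V$ positions with $V^\dagger$ positions (the row matching), and a monotone list of $m$ \emph{swaps}. The index identifications equate the first matrix index at position $s$ with the second index at $t_1\cdots t_m\iota(s)$. The slots are therefore multiplied along the cycles of
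\begin{equation}
 \pi_{\rm out}(s)=t_1\cdots t_m\,\iota(s^+),
\end{equation}
which we call \emph{final traces}. Let $\val(\Delta)$ be the product of the normalized final traces, summed against the coordinates of all $x_i,y_i$. It is multilinear in these features.

As in Lemma~S2.1 of Ref.~\cite{Wang}, we build $\pi_{\rm out}$ from $s\mapsto s^+$ by multiplying on the left by the $N_V$ transpositions of $\iota$, and then by $t_m,\ldots,t_1$. Each multiplication splits one cycle or joins two. If there are $j$ joins and $f$ final traces, then
\begin{equation}
 f=q+N_V+m-2j,\qquad
 \E_V\prod_i\tau(Tx_i\,Ty_i)=\sum_\Delta(-1)^mD^{-2j}\val(\Delta).
 \label{s:expansion}
\end{equation}
The first identity shows that $j$ does not depend on the order in which the pairs are applied.

We use the following terms.
\begin{center}
\begin{tabular}{ll}
\toprule
Term & Definition\\
\midrule
plain pair & a pair of $\iota$ whose $V$ position occurs in no swap\\
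self-pair & a plain pair $\{V_t,V_{t'}^\dagger\}$ within one word\\
level, shifted & a self-pair with $t=t'$, respectively $t\ne t'$\\
component & a maximal set of initial traces connected by pairs and swaps\\
admissible & a diagram in which no source slot is a final trace by itself\\
ladder & an initial trace with two words of equal order, in which each $V_t$\\
       & forms a plain pair with $V_t^\dagger$ of the other word\\
\bottomrule
\end{tabular}
\end{center}
At most $4m$ positions lie outside plain pairs. Inadmissible diagrams have value zero by (P2). Each component is itself a diagram, and over components $j$ adds while $\val$ multiplies. A ladder has $j=0$ and, by orthonormality, value $\langle x_i,y_i\rangle$.

\subsection{Counting joins and bounding diagrams}

\begin{smlemma}[Joins]
\label{s:joins}
\upshape
Let $\Delta$ be admissible.
\begin{itemize}
\item[(a)] We have $m\le2j$, and at most $12j-6m+2q$ slots lie in final traces of length other than two.
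\item[(b)] If $\Delta$ is connected, then $j\ge q-1$.
\item[(c)] If $\Delta$ is connected and has a shifted self-pair, then $j\ge q$.
\item[(d)] If $q=1$, $j=0$, and there is no self-pair, then $\Delta$ is a ladder.
\end{itemize}
\end{smlemma}

\begin{smproof}
(a) The permutation $t_1\cdots t_m\iota$ exchanges the two types of position. A final trace of length one is therefore a slot between $V$ and $V^\dagger$, and by admissibility it is an identity slot. So the number $f_1$ of these traces is at most $2q$. The lengths of all final traces add up to $2N_V$, and Eq.~\eqref{s:expansion} gives
\begin{equation}
 \sum_{\text{length}\ge3}(\text{length}-2)=4j-2m-(2q-f_1).
 \label{s:euler}
\end{equation}
The left side is nonnegative, and each length in it is at most three times its summand. Both claims follow.

(b) At every stage of the construction, each cycle lies within a set of initial traces already connected by the transpositions used. A transposition connecting two such sets is a join, and $q-1$ of them are needed.

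(c) Let the self-pair have $V_t$ at $s$ and $V_{t'}^\dagger$ at $s'$, and apply it first. It splits its trace, leaving $q+1$ cycles. One of them, $Z$, consists of $s$ and the positions of the word strictly between $s$ and $s'$. If the remaining transpositions connect all $q+1$ cycles, the argument of (b) gives $j\ge q$.

Otherwise, since $\Delta$ is connected, the class of cycles that they connect to $Z$ does not contain $s'$. Apart from $Z$, it then consists of whole initial traces. After $s$ is removed, this class is invariant under $\iota$, so it contains equally many $V$ and $V^\dagger$. Every whole trace is balanced, but $Z\setminus\{s\}$ contains $t-1$ factors $V$ and $t'-1$ factors $V^\dagger$. This contradicts $t\ne t'$.

(d) We first note a rule valid in any diagram:
\begin{equation}
 \text{if slot $s$ is in a final trace of length two and $s,s^+$ are in plain pairs, then }\iota(s^+)^+=\iota(s).
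 \label{s:rule}
\end{equation}
Indeed, the other slot is $s'=\iota(s^+)$, and $\pi_{\rm out}(s')=s$ gives $s'^+=\iota(s)$. When $q=1$ and $j=0$, Eq.~\eqref{s:euler} forces $m=0$, $f_1=2$, and all other lengths equal to two. With no self-pair, $\iota$ matches the two words bijectively, so their orders agree. At an identity slot, $\iota(s^+)=s$. Applying Eq.~\eqref{s:rule} along the following word produces the ladder.
\end{smproof}

A diagram thus consists of long parallel runs of pairs, interrupted at $O(j+q)$ places. Recording only the interruptions, as is done for nonbacktracking paths~\cite{FS}, avoids any loss exponential in $L$.

\begin{smlemma}[Number and size of diagrams]
\label{s:size}
\upshape
Fix $j\ge q/2$.
\begin{itemize}
\item[(a)] There are at most $(4qL)^{52j}$ admissible diagrams with $j$ joins, counting also the choices of the $2q$ orders.
\item[(b)] Such a diagram satisfies $|\val(\Delta)|\le(4\beta)^{16j}\prod_i\|x_i\|\|y_i\|$ in each of two cases: (i) it has no self-pair, and the features are arbitrary, even with complex coefficients; (ii) it has no level self-pair, and all features are elementary.
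\end{itemize}
\end{smlemma}

\begin{smproof}
(a) Put $H=4qL$. There are $L^{2q}\le H^{4j}$ choices of orders. Since $m\le2j$, there are at most $H^{4j}$ lists of swaps. Record the pair (position, partner) at the first position of each initial trace, and at every $s^+$ for which the hypothesis of Eq.~\eqref{s:rule} fails. That rule determines all other partners successively. The number of records is at most
\[
 q+(12j-6m+2q)+8m\le22j .
\]
Padding by repetition, we have at most $H^{44j}$ lists of records.

(b) Regard $\val(\Delta)$ as a tensor network with one index per slot. In case (i), its tensors are the $x_i,y_i$. In case (ii), they are the individual factors $\psi_t$ and $J$. Each identity slot is a separate tensor with a single entry, equal to one. Call a slot \emph{regular} if it lies in a final trace of length two whose slots belong to different tensors.

Suppose that $\{s,s'\}$ is a final trace with both slots in one tensor. If $s^+$ were in a plain pair, that pair would be $\{s^+,s'\}$, which is a self-pair. In case (ii) it would be level, because the slots of $\psi_t$ lie between $V_{t+1},V_t$ and between $V_t^\dagger,V_{t+1}^\dagger$. This is excluded in both cases, so there are at most $4m$ such slots $s$. By Lemma~\ref{s:joins}(a), at most $12j+2q\le16j$ slots are irregular.

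Fix the indices of the irregular slots, in at most $4^{16j}$ ways. Their final traces contribute at most $\beta^{16j}$, and fixing indices does not increase the norm of a tensor. Every remaining final trace links two different tensors through a matrix $[\tau(X_\alpha Y_{\alpha'})]$, where $(X_\alpha)$ and $(Y_{\alpha'})$ are orthonormal families. This matrix has operator norm at most one, so it can be absorbed into either tensor without increasing its norm. Now merge the tensors two at a time, each time contracting all their common indices. No tensor is ever linked to itself, and the Cauchy--Schwarz inequality bounds the result by the product of the Euclidean norms.
\end{smproof}

The cost of each join is consequently the parameter
\begin{equation}
 \omega=(4\beta)^{16}(4qL)^{52}D^{-2}.
 \label{s:omega}
\end{equation}

\section{Wick ordering and the operator-norm bound}
\label{s:wick}

In this section $q\ge2$ is even and $\omega\le1/2$, which also ensures $N_V^2\le D$.

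\subsection{Removing self-pairs}

We remove self-pairs by the inclusion--exclusion that defines Gaussian Wick products. A related centering of Haar entries was developed by Bordenave and Collins~\cite{BC}. Let $\mathcal P$ be a set of disjoint $(V,V^\dagger)$ pairs of positions in the word~\eqref{s:word}. Define $T^{\mathcal P}x$ by writing the word in matrix entries and replacing $V_{ab}\overline{V_{a'b'}}$ by $\delta_{aa'}\delta_{bb'}/D$ for every pair in $\mathcal P$. Set
\begin{equation}
 T_0=\sum_{\mathcal P}(-1)^{|\mathcal P|}T^{\mathcal P},\qquad T_1=T-T_0 .
\end{equation}
Taking the adjoint of $T^{\mathcal P}x$ reflects $\mathcal P$ about the source. Hence $T_0x$ and $T_1x$ are Hermitian for $x\in\mathcal F_L$.

If the sum is restricted to sets of pairs $\{V_t,V_t^\dagger\}$, it replaces every conjugation $X\mapsto VXV^\dagger$ by $X\mapsto VXV^\dagger-\tau(X)I$. By (P2), this changes nothing for an elementary feature. By linearity,
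\begin{equation}
 T=\sum_{\mathcal P\ \rm level}(-1)^{|\mathcal P|}T^{\mathcal P}.
 \label{s:level}
\end{equation}

Making the replacement for any set of disjoint pairs in Eq.~\eqref{s:product} restricts the sum~\eqref{s:expansion} to diagrams in which those pairs are plain. Indeed, a plain pair contributes exactly $\delta\delta/D$, and the monotone lists avoiding given positions are the monotone lists on the remaining positions. An alternating sum over all subsets of a set vanishes unless the set is empty. We obtain three selection rules, with all other weights unchanged.
\begin{itemize}
\item[(R1)] Replacing a word $Tx$ by $T_0x$ keeps the diagrams with no self-pair in that word.
\item[(R2)] Replacing it by $T_1x$ keeps those with no level self-pair and at least one shifted self-pair in that word. This follows from Eq.~\eqref{s:level} and (R1).
\item[(R3)] Replacing an initial trace by $g(x,y)=\tau(T_0x\,T_0y)-\langle x,y\rangle$ keeps those in which that trace has no self-pair and is not a ladder. This holds because making the replacement for all ladder pairs turns the trace into $\langle x,y\rangle$. If the orders differ, then $\langle x,y\rangle=0$ and there is no ladder.
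\end{itemize}

\subsection{The two parts of the response}

\begin{smlemma}[Wick-ordered part]
\label{s:T0}
\upshape
Let $0\preceq\Lambda\preceq I$ be a deterministic operator on $\mathcal F_L$, let $\nu\ge\max\{1,\Tr\Lambda\}$, and put $\xi=\sqrt{\omega\nu}$. Then $E_0=\Lambda^{1/2}(T_0\tp T_0-I)\Lambda^{1/2}$ satisfies
\begin{equation}
 \E_V\Tr E_0^q\le2\nu(\xi+\xi^2)^q .
\end{equation}
\end{smlemma}

\begin{smproof}
Diagonalize $\Lambda=\sum_a\lambda_av_av_a\tp$ in a real orthonormal basis. Then
\[
 \Tr E_0^q=\sum_{a_1,\ldots,a_q}\prod_{i=1}^q\lambda_{a_i}\,g(v_{a_i},v_{a_{i+1}}),
 \qquad a_{q+1}=a_1 .
\]
Split each argument by order and apply (R3). Fix the orders and a surviving admissible diagram, with $c$ components. A component with $q'$ initial traces has at least $\max\{1,q'-1\}\ge q'/2$ joins, by Lemma~\ref{s:joins}(b,d). Thus $j\ge q/2$ and $j\ge q-c$. By Lemma~\ref{s:size}(b)(i), the value of a component with $j'$ joins is a multilinear form of norm at most $(4\beta)^{16j'}$ on the complexification of $\mathcal F_L$.

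Form a graph whose vertices are the components, with one edge for each index $a_i$, linking the components of traces $i-1$ and $i$. It is connected. We sum along a spanning tree, in the spirit of the bounds for graph sums in Ref.~\cite{MS}. Fix the $q-c+1$ indices outside the tree. A leaf is then a linear form $\phi$ in its one remaining argument. Summing the corresponding index inserts the vector $\sum_a\lambda_a\phi(v_a)v_a$, of norm at most $\|\phi\|$, into the neighboring form. Removing leaves in turn bounds the sum over the tree indices by $(4\beta)^{16j}$.

The other indices contribute at most $(\Tr\Lambda)^{q-c+1}\le\nu^{1+\min\{j,q\}}$. Lemma~\ref{s:size}(a) and $\omega\le1/2$ now give
\[
 \E_V\Tr E_0^q\le\sum_{j\ge q/2}\omega^j\nu^{1+\min\{j,q\}}
 \le\nu\Big(\sum_{j=q/2}^q\xi^{2j}+\xi^{2q}\Big)\le2\nu(\xi+\xi^2)^q ,
\]
as claimed.
\end{smproof}

\begin{smlemma}[Remainder from reuse]
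\label{s:T1}
\upshape
If $x$ is elementary, then $\E_V\|T_1x\|_2^{2q}\le2\omega^q\|x\|^{2q}$.
\end{smlemma}

\begin{smproof}
Expand $\E_V[\tau(T_1x\,T_1x)^q]$ using (R2). Every component has a shifted self-pair, so $j\ge q$ by Lemma~\ref{s:joins}(c). There is no level self-pair, so Lemma~\ref{s:size} bounds the sum by $\|x\|^{2q}\sum_{j\ge q}\omega^j$.
\end{smproof}

\subsection{The weighted estimate}

Call an operator on $\mathcal F_L$ \emph{separable} if it is a finite sum $\sum_ix_ix_i\tp$ with elementary $x_i$. These operators form a convex cone generated by a compact set of operators of trace one. The cone is therefore closed and contains all averages of its elements. The identity is separable, since $\mathcal F_L$ has an orthonormal basis of elementary features.

\begin{smtheorem}[Weighted near-isometry]
\label{s:master}
\upshape
Assume (P1), (P2), and $\omega\le1/2$, with $q\ge2$ even. Let $\Lambda$ be deterministic with $0\preceq\Lambda\preceq I$ and $\Lambda\preceq S$, where $S$ is separable. Let $\nu\ge\max\{1,\Tr S\}$ and $\xi=\sqrt{\omega\nu}$. Then $Z_\Lambda=\|\Lambda^{1/2}(G-I)\Lambda^{1/2}\|$ satisfies
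\begin{equation}
 \|Z_\Lambda\|_{(q)}\le4(2\nu)^{1/q}(\xi+\xi^2).
 \label{s:moment}
\end{equation}
\end{smtheorem}

\begin{smproof}
Put $Y_i=\|T_i\Lambda^{1/2}\|$ for $i=0,1$, and $\gamma=(2\nu)^{1/q}\ge1$. Expanding $T=T_0+T_1$ gives
\[
 Z_\Lambda\le\|E_0\|+2Y_0Y_1+Y_1^2 .
\]
Since $q$ is even, Lemma~\ref{s:T0} bounds the $(q)$-norm of $\|E_0\|$ by $\gamma(\xi+\xi^2)$. From $Y_0^2\le1+\|E_0\|$ we get $\|Y_0^2\|_{(q)}\le\gamma(1+\xi)^2$. With $S=\sum_ix_ix_i\tp$,
\[
 Y_1^2\le\Tr(T_1ST_1\tp)=\sum_i\|T_1x_i\|_2^2 ,
\]
so Lemma~\ref{s:T1} and Minkowski's inequality give $\|Y_1^2\|_{(q)}\le\gamma\xi^2$. Finally, $\|Y_0Y_1\|_{(q)}\le\gamma\xi(1+\xi)$ by the Cauchy--Schwarz inequality. Adding the three terms proves the claim.
\end{smproof}

We may always replace $S$ by $I$, and hence $\nu$ by $\min\{\nu,3^L\}$. Markov's inequality then gives
\begin{equation}
 \Pr\{Z_\Lambda>12(\xi+\xi^2)\}\le2\cdot3^{L-q}\le\tfrac12D^{-A},
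 \label{s:tail}
\end{equation}
where for the last step $q$ is the least even integer with $q\ge L+A\log D+2$.

\section{The memory horizon and readout weights}
\label{s:horizon}

\begin{smtheorem}[Memory horizon]
\upshape
Fix a local writer with $b\not\equiv0$, and let $L\le D^{1/60}$. For large $D$, Eq.~\eqref{eq:main} holds with probability at least $1-D^{-A}$. For iid uniform inputs, Eq.~\eqref{eq:gamma} holds with probability tending to one. If also $L\le L_*-210\log_r\log D$, then with probability tending to one both kernels represent the same centered targets, and $s_H(f)/s_D(f)=1+o(1)$ uniformly over $f\ne0$.
\end{smtheorem}

\begin{smproof}
With $q$ as in Eq.~\eqref{s:tail}, we have $qL\le C(L\log D)^2$. Thus $\sqrt\omega\le C(L\log D)^{52}/D\to0$. Taking $\Lambda=S=I$ and $\nu=p_L$ proves Eq.~\eqref{eq:main}. Since $r^{L-1}\le p_L\le2r^L$, we have $\eta=O(1/\log D)$ for $L\le L_*-210\log_r\log D$, and $p_L>D^2-1\ge\operatorname{rank}G$ for $L\ge L_*+1$.

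Next we express the readout weights through $G$. The coordinates of $\Phi$ of order $\ell$ are linearly independent functions of the inputs. They are combinations of products of $1,h,z$ whose oldest nonconstant factor is at time $L-\ell+1$. All coordinates of $\Phi$, together with the constant function, are therefore linearly independent. A centered target $f=\langle\theta,\Phi-\E\Phi\rangle$ thus determines $\theta\in\mathcal F_L$. For independent histories $\bm u,\bm u'$, put $y=\Phi(\bm u)-\Phi(\bm u')$. The normalizing constants of the centered kernels are $v_H=\frac12\E_y\|y\|^2$ and $v_D=\frac12\E_y\langle y,Gy\rangle$. As in Sec.~S5 of Ref.~\cite{Wang},
\begin{equation}
 s_H(f)=v_H\|\theta\|^2,\qquad
 s_D(f)=v_D\min\{\|X\|_2^2:T\tp X=\theta\},\qquad
 \Gamma_D=\frac{v_H}{v_D}\|G\| .
 \label{s:weights}
\end{equation}

The vector $y$ has $\|y\|^2\le8$. It is a sum of $2L$ elementary features $y_i$ with $\sum_i\|y_i\|^2\le4$, so $yy\tp\preceq2L\sum_iy_iy_i\tp$. Apply Eq.~\eqref{s:moment} with $q=2$, $\Lambda=yy\tp/8$, and $\nu=L$. Averaging over $y$ gives $\E_V|v_D-v_H|=O(L^{27}/D)\to0$. The component of order one gives $v_H\ge\E_u\|J_u-\E J_u\|_2^2$, a positive constant. Hence $v_H/v_D\to1$ in probability.

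Applying Eq.~\eqref{s:moment} with $q=2$ and $\nu=1$ to each vector of an elementary orthonormal basis similarly gives $\E_V|\Tr G/p_L-1|\to0$. Equation~\eqref{eq:gamma} now follows from Eq.~\eqref{s:weights} and
\[
 \frac{\Tr G}{\min\{p_L,D^2\}}\le\|G\|\le(1+\eta)^2 .
\]
When $\|G-I\|\to0$, the map $T\tp$ is surjective and $s_D(f)=v_D\langle\theta,G^{-1}\theta\rangle$. This proves the last assertion.
\end{smproof}

\section{Long histories and ridge regression}
\label{s:long}

\subsection{Spectral equivalence}

For histories of different lengths, $\kappa=\langle\Phi(\bm u),\Phi(\bm v)\rangle$ pairs inputs of equal age. The measure $\mu$ may live on any space whose points are assigned histories, so repeated histories are allowed.

\begin{smtheorem}[Arbitrary history length]
\label{s:ridge}
\upshape
Fix a local writer with $b\not\equiv0$ and $a_*<1$. Let $\mu$ be a probability measure independent of $V$, and let $D^{-A}\le\lambda\le2$. For large $D$, Eq.~\eqref{eq:ridge} holds with probability at least $1-D^{-A}$ with $\nu_\lambda=1/\lambda$. If $\mu$ is the law of $t$ iid inputs, it holds with $\nu_\lambda=1+\mathcal N(\lambda)$. The constants do not depend on $\mu$ or $t$.
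\end{smtheorem}

\begin{smproof}
\textit{Truncation.} Choose $L=\lceil\log(D^5/\lambda)/\log(1/a_*)\rceil$ and take $q$ as in Eq.~\eqref{s:tail}. Both are $O(\log D)$, so $\sqrt\omega\le C(\log D)^{52}/D$, also with $L+1$ in place of $L$. Let $\Phi_{\le L}$ be the part of $\Phi$ of order at most $L$. The remaining part has squared norm at most $a_*^L/(1-a_*)\le C\lambda D^{-5}$.

The omitted memory $R=M_t-T\Phi_{\le L}$ vanishes if $t\le L$. Otherwise it is the image of $M_{t-L}$ under the last $L$ maps $X\mapsto V\Psi_{u_s}(X)V^\dagger$. The traceless Hermitian matrices have an orthonormal basis $Q'_1,\ldots,Q'_{D^2-1}$ with operator norms at most $\sqrt2\le\beta$, obtained from the normalized real and imaginary parts of the clock-and-shift unitaries. Expand $V^\dagger M_{t-L}V$ in this basis. Its squared norm is at most $D$, so for every $V$,
\[
 \|R\|_2^2\le D\sum_i\|Tx_i\|_2^2,\qquad
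 x_i=\psi(u_t)\otimes\cdots\otimes\psi(u_{t-L+1})\otimes Q'_i,\qquad
 \|x_i\|^2\le a_*^L .
\]
Here $Tx_i$ is the word~\eqref{s:word} with source space $\mathbb RQ'_i$, which satisfies (P1) and (P2). Equation~\eqref{s:moment}, with $\Lambda=S=x_ix_i\tp/\|x_i\|^2$ and $\nu=1$, bounds the $(q)$-norm of $\|Tx_i\|_2^2$ by $8a_*^L$. By Minkowski's inequality, $\int\|R\|_2^2\,d\mu$ has $(q)$-norm at most $8D^3a_*^L\le8\lambda/D^2$. Hence
\begin{equation}
 \int\|R\|_2^2\,d\mu\le24\lambda/D^2
 \label{s:R}
\end{equation}
except with probability $3^{-q}\le\frac12D^{-A}$.

\textit{Reduction to the weighted estimate.} Define maps into $L^2(\mu)$ by $\mathsf X\theta=\langle\Phi_{\le L},\theta\rangle$ and $\mathsf RY=\tau(RY)$. Then
\[
 \mathsf K_k=(\mathsf XT\tp+\mathsf R)(\mathsf XT\tp+\mathsf R)\tp,\qquad
 0\preceq\mathsf K_\kappa-\mathsf X\mathsf X\tp\preceq C\lambda D^{-5}.
\]
Put $\mathsf B=(\mathsf K_\kappa+\lambda)^{-1/2}$, $\Lambda=\mathsf X\tp\mathsf B^2\mathsf X$, and $\Sigma=\mathsf X\tp\mathsf X$. We have $\Lambda\preceq\Sigma(\Sigma+\lambda)^{-1}\preceq I$. Polar decomposition of $\mathsf{BX}$ gives $\|\mathsf{BX}(G-I)\mathsf X\tp\mathsf B\|=Z_\Lambda$, and so $\|\mathsf{BX}T\tp\|^2\le1+Z_\Lambda$. On the event~\eqref{s:R}, $\|\mathsf{BR}\|\le5/D$. Therefore
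\begin{equation}
 \varepsilon(\lambda)=\|\mathsf B(\mathsf K_k-\mathsf K_\kappa)\mathsf B\|
 \le Z_\Lambda+\frac{10}D\sqrt{1+Z_\Lambda}+\frac C{D^2}\le2Z_\Lambda+\frac CD .
\end{equation}
By Eq.~\eqref{s:tail}, it remains to find a separable $S\succeq\Lambda$ with $\Tr S\le CL^2\nu_\lambda$.

\textit{Arbitrary inputs.} Let $\Sigma_\ell=\int\Phi_\ell\Phi_\ell\tp\,d\mu$, where $\Phi_\ell$ is the component of order $\ell$, and let $\Sigma'=\bigoplus_{\ell\le L}\Sigma_\ell$. This operator is separable and has trace at most $2$. The Cauchy--Schwarz inequality gives $\Sigma\preceq L\Sigma'$. We can thus take $S=L\Sigma'/\lambda$.

\textit{Independent inputs.} Now $\Sigma_\ell=\Sigma_a^{\otimes(\ell-1)}\otimes\Sigma_b$ for $\ell\le t$, and $\Sigma_\ell=0$ for $\ell>t$. Here $\Sigma_a,\Sigma_b$ are the second moments of $\psi(u)$ and $J_u$, and $\Tr\Sigma_a\le a_*$. So $\Sigma'$ has an elementary eigenbasis, and
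\[
 S=L\Sigma'(L\Sigma'+\lambda)^{-1}
\]
is separable. Operator monotonicity gives $S\succeq\Lambda$. Moreover, $\Tr S\le L\sum_e\min\{1,\sigma_e/\lambda\}$, where $\sigma_e$ is the eigenvalue of $\Sigma'$ at the basis vector $e$.

Arrange these vectors in a forest, in which the children of $e$ are obtained by adding one eigenvector of $\Sigma_a$ as a tensor factor. There are at most two roots. Each $e$ has at most three children, whose eigenvalues sum to at most $a_*\sigma_e$. Call $e$ heavy if $\sigma_e>\lambda$, and light otherwise.

The nonzero eigenvalues of $\Sigma_\ell$ are those of the operator with kernel $\langle\Phi_\ell(\bm u),\Phi_\ell(\bm v)\rangle$, which is dominated by $\mathsf K_\kappa$. The number of heavy vectors is therefore $N_{\rm h}\le L\mathcal N(\lambda)$. The light vectors are covered by at most $2+3N_{\rm h}$ subtrees with light roots, each of total eigenvalue at most $\lambda/(1-a_*)$. Hence
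\[
 \Tr S\le L\Big(N_{\rm h}+\frac{2+3N_{\rm h}}{1-a_*}\Big)\le\frac{4L^2[1+\mathcal N(\lambda)]}{1-a_*},
\]
which completes the proof.
\end{smproof}

\subsection{Eigenvalues and optimality}

If $\mathcal N(\lambda)\ge D^2$, the span of the corresponding eigenfunctions contains a unit vector $g$ with $\mathsf K_kg=0$, since $\operatorname{rank}\mathsf K_k<D^2$. As $\langle g,\mathsf K_\kappa g\rangle>\lambda$, Eq.~\eqref{eq:equiv} requires $\varepsilon>1/2$.

To prove Eq.~\eqref{eq:eig}, note that $\Sigma_a$ and $\Sigma_b$ are positive definite for uniform inputs and do not depend on $D$. The block of order $\lceil L_*\rceil+1$ then has at least $D^2$ eigenvalues, all above $D^{-A}$ for a suitable $A\ge3$. So $D^{-A}\le\sigma_i(\mathsf K_\kappa)\le2$ for $i\le D^2$. Apply Theorem~\ref{s:ridge} at $\lambda=\sigma_i(\mathsf K_\kappa)$, where $1+\mathcal N(\lambda)\le i$. The min--max principle and Eq.~\eqref{eq:equiv} give
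\begin{equation}
 \left|\frac{\sigma_i(\mathsf K_k)}{\sigma_i(\mathsf K_\kappa)}-1\right|
 \le2\varepsilon(\lambda)\le C(\log D)^{53}\frac{\sqrt i}D
 \qquad\text{for }i\le\frac{D^2}{(\log D)^{107}} .
\end{equation}
A union bound over $i$ proves Eq.~\eqref{eq:eig}.

\subsection{Predictions}

Let $P_n$ be the uniform measure on the $n$ training examples. Let $\Sigma_n,\Sigma_P$ be the second moments of the untruncated features under $P_n,P$, and put
\[
 \chi=\|(\Sigma_n+\lambda)^{-1/2}\Sigma_P(\Sigma_n+\lambda)^{-1/2}\| .
\]
This quantity does not involve $V$. We use a standard concentration bound~\cite{Rudi}: for iid features with $\|\Phi\|^2\le\kappa_{\max}$, and $(9\kappa_{\max}/n)\log(n/\delta)\le\lambda\le\|\Sigma_P\|$, one has $\chi\le4$ with probability at least $1-\delta$. For larger $\lambda$, trivially $\chi\le1$. In our case $\kappa_{\max}=2$.

\begin{smlemma}[From spectra to predictions]
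\upshape
Suppose that Eq.~\eqref{eq:equiv} holds on $L^2(P_n)\oplus L^2(P)$ with $\varepsilon<1$. Then, for every label vector $\bm y$,
\begin{equation}
 \|\hat f_k-\hat f_\kappa\|_{L^2(P)}\le
 \varepsilon\sqrt{\frac{1+\chi}{1-\varepsilon}}\;\|\bm y\|_{L^2(P_n)} .
 \label{s:pred}
\end{equation}
\end{smlemma}

\begin{smproof}
Write $\mathsf A=\mathsf K_\kappa+\lambda$ and $\mathsf A'=\mathsf K_k+\lambda$ in blocks, so that $\hat f_\kappa=\mathsf A_{21}\mathsf A_{11}^{-1}\bm y$ and $\hat f_k=\mathsf A'_{21}(\mathsf A'_{11})^{-1}\bm y$. For a unit vector $g\in L^2(P)$, set
\[
 \phi=(-\mathsf A_{11}^{-1}\mathsf A_{12}g,\;g),\qquad
 \phi'=((\mathsf A'_{11})^{-1}\bm y,\;0).
\]
Then $\langle\phi,\mathsf A\phi'\rangle=0$ and $\langle\phi,\mathsf A'\phi'\rangle=\langle g,\hat f_k-\hat f_\kappa\rangle$. Equation~\eqref{eq:equiv} implies
\[
 |\langle g,\hat f_k-\hat f_\kappa\rangle|^2\le
 \varepsilon^2\langle\phi,\mathsf A\phi\rangle\langle\phi',\mathsf A\phi'\rangle,
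 \qquad
 \langle\phi',\mathsf A\phi'\rangle\le\frac{\langle\phi',\mathsf A'\phi'\rangle}{1-\varepsilon}
 \le\frac{\|\bm y\|_{L^2(P_n)}^2}{\lambda(1-\varepsilon)} .
\]
With $\mathsf X_P\theta=\langle\Phi,\theta\rangle\in L^2(P)$, the Schur complement is
\[
 \mathsf A_{22}-\mathsf A_{21}\mathsf A_{11}^{-1}\mathsf A_{12}
 =\lambda+\lambda\mathsf X_P(\Sigma_n+\lambda)^{-1}\mathsf X_P\tp .
\]
Thus $\langle\phi,\mathsf A\phi\rangle\le\lambda(1+\chi)$. Maximizing over $g$ proves the claim.
\end{smproof}

Finally, condition on the training histories. Apply Theorem~\ref{s:ridge} to the measure $\frac12(P_n+P)$ on the disjoint union of training and test points, with penalty $\lambda/2$; enlarging $A$ if necessary, we may assume $A\ge2$. After rescaling by two, this is the hypothesis of the lemma. Under the conditions of the Letter, $\lambda/2\ge1/n\ge D^{-2}$, so $\varepsilon\le C(\log D)^{53}\sqrt n/D=o(1)$. Together with $\chi\le4$, Eq.~\eqref{s:pred} gives Eq.~\eqref{eq:pred}.

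\end{document}
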